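# Exact Deficiency of Equivariant On-Line Learning in the Separation of Sources with Cusped Densities

Claude

*Autonomous unpublished manuscript*

*Abstract*—Amari showed that natural gradient learning separates independent sources as accurately as batch estimation, to first order in the number $t$ of examples. We determine how far this equivalence extends for rapidly decaying source densities whose logarithms have cusps of the form $|u-c|^p$, $1/2<p<3/2$. Laplace and generalized Gaussian sources are examples. We measure the excess of the mean squared error over the Cramér–Rao value, averaged over a smooth prior on the mixing matrix. Asymptotically, it is at least $\gamma t^{-p-1/2}$ for every batch estimator, with an explicit $\gamma>0$. It is at least $2/(3-2p)$ times this amount for every first-order efficient equivariant rule that stores only the current separating matrix. The rule may be any measurable, time-dependent function of the outputs.

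Both bounds are attained when the source densities are known and the analysis is local, meaning that the prior is concentrated near the initial guess and that on-line runs leaving a neighborhood of the solution are discarded. In this sense, the best on-line rule for Laplace sources wastes exactly twice as many examples as the best batch estimator. The natural gradient rule wastes $2\sqrt2$ times as many.

*Index Terms*—Blind source separation, deficiency, equivariant learning, estimating function, lower bound, second-order efficiency.

## I. INTRODUCTION

Many adaptive algorithms for source separation multiply the current separating matrix by a function of the current output and then discard the example. Such rules are called equivariant [5], and natural gradient learning [2] is one of them. Discarding examples costs nothing at first order in regular models. This was shown for stochastic approximation [7] and for neural learning [2], [14], and later in more general settings [12], [15], [17].

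In his paper on superefficiency, Amari [3, Theorem 5] extended the equivalence to blind source separation. He expanded a differentiable estimating function and gave the same error covariance for both kinds of learning, with remainders of order $1/t^2$. He also recalled that on-line efficiency falls to one half for noiseless perceptrons, which have no finite Fisher information; see [11], [16]. Common models of sparse signals lie between these two situations. The Laplace density has finite Fisher information, but its score function is discontinuous.

This paper finds the exact cost of on-line learning for a family of such sources. Suppose that the log-densities have cusps of order $p$. The best batch estimator then wastes a number of examples of order $t^{3/2-p}$. In the local setting of Section II, the best equivariant on-line rule wastes $2/(3-2p)$ times as many. The factor depends on neither the number of sources nor the other features of their densities. Since $p$ can be close to $1/2$, finite Fisher information does not allow the equivalence in [3] to be improved by any fixed power of $t$.

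Second-order losses have a long history in batch estimation. Fisher [8] found that the median of a Laplace sample loses information of order $\sqrt t$, and Akahira and Takeuchi [1] studied related statistics. In smooth models the loss is governed by Efron's curvature [6], which is infinite for our sources. The closest lower bound is that of Liu and Ihler [13]. They showed that the losses of separate blocks add up when their maximum likelihood estimates are combined in a curved exponential family. We take from them the idea of measuring the loss by a conditional variance. Here, however, the summary of the past is chosen by the learner and need not even be continuous. The main step is to prove that no such choice helps.

Our error identity uses the integration by parts behind the van Trees inequality [9]. The optimal procedures average the estimating function over the uncertainty of the estimate. Smoothing of this kind appears in [11], [14] for on-line learning and in [10] for location estimation.

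## II. FORMULATION OF THE PROBLEM AND MAIN RESULTS

We observe $x(t)=As(t)$, where the vectors $s(t)\in\mathbb R^n$, $n\ge2$, are independent with density $r(s)=\prod_a r_a(s_a)$. Fix $1/2<p<3/2$, and put

$$\alpha=p-\tfrac12,\qquad \kappa(u)=\operatorname{sgn}(u)|u|^{p-1}.$$

The following is assumed throughout.

**Condition B:** Each $r_a$ is positive, has mean zero, and is $O(|u|^{-k})$ at infinity for every $k$. At most one is Gaussian. Each $-\log r_a$ is locally absolutely continuous, with derivative

$$\varphi_a(u)=\sum_j\lambda_{aj}\,\kappa(u-c_{aj})+\varphi_a^0(u).\tag{2.1}$$

The sum is finite, with distinct $c_{aj}$ and nonzero $\lambda_{aj}$, and it is nonempty for at least one $a$. The function $\varphi^0_a$ has a continuous derivative of polynomial growth.

We regard $n\times n$ matrices as vectors with the Frobenius inner product. The operator $X\otimes X'$ maps $\xi$ to $X\langle X',\xi\rangle$. The maximum likelihood estimating function and its Fisher information are

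$$F(y)=\varphi(y)y^T-I,\qquad K=E[F(s)\otimes F(s)].$$

We have $E[F(s)]=0$, and $K$ is nonsingular by Lemma 1 below.

A *batch estimator* $W_t$ is any measurable function of $x(1),\dots,x(t)$. An *on-line rule* has the equivariant form

$$W_t=U_t\big(W_{t-1}x(t)\big)\,W_{t-1},\qquad W_0=I,\tag{2.2}$$

with arbitrary measurable matrix functions $U_t$. Any other nonsingular initial guess can be absorbed into $A$. Both kinds of procedure may use $r$, so the lower bounds also cover procedures that do not know it. We write

$$G_t=W_tA,\qquad X_t=G_t-I.$$

Thus $X_t$ is the relative error of [3].

The rule that never moves is perfect when $A=I$, so errors must be averaged over $A$. Call a compactly supported function $f\ge0$ a *window* if $f^{1/k}$ is continuously differentiable for every $k\ge1$. The usual bump functions are windows. We give $A$ a prior whose density $f_0$, with respect to Haar measure, is a window on the nonsingular matrices.

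An on-line run may be captured by another equilibrium, and for this reason the analysis in [3] is local. We formalize this by weights

$$w_t=\prod_{i=1}^t\chi(G_i),\qquad E_t[\,\cdot\,]=\frac{E[w_t\,\cdot\,]}{E[w_t]},$$

and denote the weighted law by $P_t$. Two choices are allowed.

- *Global analysis:* $\chi\equiv1$, and $\mathcal N$ is the set of all matrices.
- *Local analysis:* $\chi\le1$ is a window equal to 1 on a neighborhood of a closed ball $\mathcal N$ centered at $I$. In effect, a run is discarded at time $i$ with probability $1-\chi(G_i)$.

A rule is *stable* if $\inf_tE[w_t]>0$ and

$$\pi_t:=E[w_{t-1};\,G_t\notin\mathcal N]=O(t^{-k})\quad\text{for every }k.\tag{2.3}$$

Every rule is stable in the global analysis. Batch estimators are always evaluated with $\chi\equiv1$.

Fix a positive definite operator $Q$, and put $|X|_Q^2=\langle X,QX\rangle$. The risk and its normalized excess are

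$$R_t=E_t|X_t|_Q^2,\qquad \mathcal E_t=t^{1+\alpha}\Big(R_t-\frac{\operatorname{tr}(QK^{-1})}t\Big).$$

A procedure is *efficient* if $\limsup tR_t\le\operatorname{tr}(QK^{-1})$. The number $n_t$ of wasted examples is defined by $R_t=\operatorname{tr}(QK^{-1})/(t-n_t)$. When $\mathcal E_t$ has a positive limit, $n_t\sim\mathcal E_t\,t^{1-\alpha}/\operatorname{tr}(QK^{-1})$.

For a matrix $z$, define the operator

$$V(z)_{ab,cd}=\delta_{ac}\,C_p\sum_j\lambda_{aj}^2\,r_a(c_{aj})\,E\big[\,|(zs)_a|^{2\alpha}s_bs_d\ \big|\ s_a=c_{aj}\big],\tag{2.4}$$

where $C_p=\int|\kappa(u+1)-\kappa(u)|^2du$. Let $\zeta,\zeta'$ be independent $N(0,K^{-1})$ matrices, with density $\nu$, and put

$$v(z)=\operatorname{tr}\big(QK^{-1}V(z)K^{-1}\big),\qquad \gamma=\tfrac12E[v(\zeta-\zeta')].\tag{2.5}$$

The function $v$ is homogeneous of degree $2\alpha$. The entries of (2.4) with $b=d\ne a$ show that $\gamma>0$.

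**Main Result:** *Under Condition B, every batch estimator satisfies*

$$\liminf\mathcal E_t\ge\gamma.$$

*In both the global and the local analysis, every stable on-line rule satisfies*

$$\limsup\mathcal E_t\ge\frac{\gamma}{1-\alpha}=\frac{2\gamma}{3-2p},$$

*and $\limsup$ can be replaced by $\liminf$ if the rule is efficient. When $f_0$ is concentrated close enough to $I$, the first bound is attained by a batch estimator. The second is then attained by a stable on-line rule in a sufficiently local analysis.*

Two cases illustrate the result.

*Case 1:* The densities have corners, so that $p=1$. The ratio is 2. For two sources with density $e^{-|u|}/2$, the operator $K$ is 1 on diagonal entries and has the block $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ on off-diagonal entries. With $Q$ the identity, $\operatorname{tr}K^{-1}=10/3$ and $\gamma=\frac{20}3\sqrt{8/(3\pi)}$. The best batch estimator wastes about $1.84\sqrt t$ examples and the best on-line rule about $3.69\sqrt t$. By Theorem 3, the natural gradient rule wastes about $5.21\sqrt t$.

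*Case 2:* The densities are proportional to $\exp(-|u|^p)$. As $p$ ranges over $(1/2,3/2)$, the ratio takes every value in $(1,\infty)$.

## III. ESTIMATING FUNCTIONS WITH CUSPS

We replace the Taylor expansion of $F$ by the exact decomposition

$$F((I+X)s)=F(s)+\bar F(X)+h(X,s),\qquad \bar F(X)=E[F((I+X)s)].\tag{3.1}$$

Fix $q>2$ so close to 2 that $p-1+1/q>0$ and $\beta:=p-1/q<1$. Note that $\beta>\alpha$. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable.

**Lemma 1:** For $|X|,|X'|\le1/2$ and $k\in\{2,q\}$,

$$\|h(X,s)-h(X',s)\|_k\le C|X-X'|^{p-1+1/k},\tag{3.2}$$

$$\bar F(X)=KX+O(|X|^{1+\beta}),\qquad E[h(X,s)\otimes F(s)]=O(|X|^\beta).\tag{3.3}$$

As $\epsilon\to0$, locally uniformly in $z,z'$,

$$\epsilon^{-2\alpha}\operatorname{Cov}\big[h(\epsilon z,s)-h(\epsilon z',s)\big]\to V(z-z').\tag{3.4}$$

Moreover, $F(s)\in L^q$, $K$ is nonsingular, and the law of a sum of $n^2$ independent copies of $F(s)$ has an absolutely continuous component.

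The proof is in Appendix A.

Next let $y_1,\dots,y_m$ be independent with density $r$, where $\epsilon\to0$ and $m\epsilon^2\to\delta>0$. Put

$$T=\epsilon\sum_iF(y_i),\qquad H(z)=\epsilon^{1-\alpha}\sum_ih(\epsilon z,y_i).$$

Let $r_G(y)=|\det G|^{-1}r(G^{-1}y)$ be the density of $Gs$. For $G=(I+\epsilon z)^{-1}$, define

$$L(z)=\prod_i\frac{r_G(y_i)}{r(y_i)},\qquad L_T(z)=e^{-\langle z,T\rangle-\delta\langle z,Kz\rangle/2},\qquad Z=\log\frac L{L_T}.$$

Let $\tilde H$ be computed from a second sample that, given $T$, is an independent copy of the first. Below, $\mathcal B$ is any ball of matrices centered at 0, and $W^{1,2}(\mathcal B)$ is the Sobolev space.

**Lemma 2:** The function $Z$ tends to zero in $W^{1,2}(\mathcal B)$ in probability. The triple $(T,H,\tilde H)$ converges in law, with $H$ and $\tilde H$ taken in $L^2(\mathcal B)$. The three limits are independent and centered Gaussian. The first has covariance $\delta K$. The other two vanish at 0, and their increments have covariance $\delta V(z-z')$.

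The proof is in Appendix B.

## IV. GENERAL ERROR IDENTITY

The excess risk is determined by the deviation of an estimator from its linear approximation. Put

$$M_t=\sum_{i\le t}F(s(i)),\qquad D_t=tX_t+K^{-1}M_t,\qquad d_t^2=E_t|D_t|_Q^2.$$

Let $\nabla_\xi\psi(G)$ denote the derivative of $\psi(Ge^{\lambda\xi})$ at $\lambda=0$.

**Lemma 3:** Consider a batch estimator or a stable on-line rule. Whenever $R_t<\infty$,

$$t^2R_t=t\operatorname{tr}(QK^{-1})+d_t^2+O(1+d_t).\tag{4.1}$$

Under $P_t$, $M_t/\sqrt t$ converges in law to $N(0,K)$. For smooth compactly supported $\psi$,

$$|E_t\nabla_\xi\psi(G_t)|\le C\sqrt t\,|\xi|\,\big(E_t\psi(G_t)^2\big)^{1/2}.\tag{4.2}$$

*Proof:* All $W_i$ are functions of the observations. Consider

$$\Pi(A,x)=f_0(A)\,\psi(W_tA)\prod_{i\le t}r_A(x(i))\,\chi(W_iA).$$

Its integral is unchanged by $A\mapsto Ae^{\lambda\xi}$, and the integrand is absolutely continuous in $\lambda$. Hence $\nabla_\xi\Pi$ integrates to zero. Since $\nabla_\xi\log r_A(x)=\langle\xi,F(A^{-1}x)\rangle$, we obtain

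$$E_t\nabla_\xi\psi(G_t)=-E_t\big[\psi(G_t)\langle\xi,M_t+B_t\rangle\big].\tag{4.3}$$

Here $B_t=\sum_{i=0}^tb_i$, with $b_0=\nabla\log f_0(A)$ and $b_i=\nabla\log\chi(G_i)$.

By the window property, $b_0$ has all moments and $E[w_i|b_i|^k]\le C_k\pi_i$. Thus every moment of $B_t$ is bounded under $P_t$. This justifies the integration and proves (4.2). It also makes $\nabla_\xi\Pi$ integrable for $\psi(G)=G-I$ when $R_t<\infty$.

The sequences

$$E[w_tM_t],\qquad E[w_t(M_t\otimes M_t-tK)],\qquad E[w_tM_t\otimes B_t]$$

are bounded. Indeed, replacing $w_t,B_t$ by $w_{t-1},B_{t-1}$ changes each term by a summable amount, by (2.3), Hölder's inequality, and $\|M_t\|_q=O(t)$. After this replacement each term equals its predecessor, because $F(s(t))$ is centered and independent of the past.

Writing $tX_t=D_t-K^{-1}M_t$, we see that $tE_t[X_t]$ and $tE_t[X_t\otimes B_t]$ are $O(1+d_t)$. Apply (4.3) to $\psi(G)=G-I$, for which $\nabla_\xi\psi=\xi+X\xi$. This gives

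$$tE_t[X_t\otimes M_t]=-t\,\mathrm{Id}+O(1+d_t).$$

Expanding $d_t^2$ now proves (4.1).

Finally, $E|w_t-w_k|\le\sum_{i>k}\pi_i$ for $t>k$, and $M_t-M_k$ is independent of $w_k$. The limit law follows by letting $t$ and then $k$ tend to infinity. ∎

## V. LOSS IN ONE BLOCK OF EXAMPLES

Both lower bounds rest on one statement about a single block. Let $\epsilon\to0$ and $m\epsilon^2\to\delta>0$. All the following objects may depend on $\epsilon$.

Let $G$ be a random matrix and $\omega$ an auxiliary random variable. Let $s_1,\dots,s_m$ be source vectors independent of both, and put $Y=(Gs_1,\dots,Gs_m)$. For measurable matrix functions $U^{(i)}$, put

$$G^{(i)}=U^{(i)}(\omega,Y)G,\qquad G'=G^{(m)},\qquad w=\prod_{i\le m}\chi(G^{(i)}).$$

Write $G^{-1}=I+\epsilon z$ when $G$ is nonsingular. For measurable matrix functions $\sigma,\sigma'$, consider the residual

$$\rho=\sigma(G)+\sum_{i\le m}F(s_i)-\sigma'(G'),$$

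measured in the norm $|\rho|_*=|K^{-1}\rho|_Q$.

**Lemma 4:** Suppose that the following hold for every ball $\mathcal B$.

a) On $\{z\in\mathcal B\}$, the law of $(\omega,z)$ dominates $(1-o(1))\,\mu(d\omega)f(z)\,dz$, where $\mu$ is a probability measure. The function $\sqrt f$ is bounded in $W^{1,2}(\mathcal B)$ and tends to $\sqrt\nu$ in $L^2(\mathcal B)$.

b) The matrix $(G'-I)/\epsilon$ is bounded in probability. With probability tending to 1, all $G^{(i)}$ lie in $\mathcal N$.

c) For a constant $c>0$, the function $e(z)=\epsilon\,\sigma'((I+\epsilon z)^{-1})-cKz$ tends to zero in Lebesgue measure on $\mathcal B$.

Then

$$\liminf\epsilon^{2-2\alpha}E\big[w|\rho|_*^2\big]\ge\gamma\,\delta(1+\delta)^{-\alpha}.\tag{5.1}$$

*Proof:* Let $P^0$ be the law under which $\omega\sim\mu$ and $Y$ is an independent sample from $r$. On $\{z\in\mathcal B\}$, the true law of $(\omega,Y,z)$ dominates $(1-o(1))fL\,dz\,dP^0$.

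By a) and Lemma 2, $\int_{\mathcal B}fL$ is bounded away from zero in $P^0$-probability. Hence a set of values of $(\omega,Y)$ has small $P^0$-probability whenever its intersection with $\{z\in\mathcal B\}$ has small true probability.

Now $U^{(m)}=G'(I+\epsilon z)$. Also, if all $G^{(i)}$ lie in $\mathcal N$ for one $z\in\mathcal B$, then $w=1$ for every $z\in\mathcal B$ when $\epsilon$ is small. Assumption b) therefore gives an event $\mathcal S$ with $P^0(\mathcal S)\to1$ on which

$$w\equiv1\ \text{on }\mathcal B,\qquad (U^{(m)})^{-1}=I+\epsilon u,$$

where $u$ is bounded in $P^0$-probability. Set $u=0$ outside $\mathcal S$.

Take a second copy of $(\omega,Y)$, conditionally independent given $T$, and mark its functions by a tilde. Put

$$\theta=1_{\mathcal S}\min(1,e^{Z/2}),\qquad g=\theta\tilde\theta\sqrt{\min(f,\nu)L_T}.$$

Since $\theta\le1$, expanding the square gives, for each $z$,

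$$E^0\big[\theta^2\tilde\theta^2|\rho-\tilde\rho|_*^2\,\big|\,T\big]\le2E^0\big[\theta^2|\rho|_*^2\,\big|\,T\big].$$

Since also $\theta^2L_T\le wL$, we obtain

$$\epsilon^{2-2\alpha}E[w|\rho|_*^2]\ge\frac{1-o(1)}2E^0[J],\qquad J=\int_{\mathcal B}g^2\,\big|\epsilon^{1-\alpha}(\rho-\tilde\rho)\big|_*^2\,dz.\tag{5.2}$$

By (3.1), $\sum F(s_i)=T/\epsilon+m\bar F(\epsilon z)+\epsilon^{\alpha-1}H(z)$. On $\mathcal S$ we have $G'^{-1}=I+\epsilon z_u$, where $z_u=z+(I+\epsilon z)u$. The terms in $\sigma$, $T$, and $\bar F$ are common to the two copies. Therefore, when both copies lie in $\mathcal S$,

$$\epsilon^{1-\alpha}(\rho-\tilde\rho)=H-\tilde H-cK[(I+\epsilon z)S]-\Delta,\tag{5.3}$$

where

$$S=\epsilon^{-\alpha}(u-\tilde u),\qquad \Delta(z)=\epsilon^{-\alpha}\big(e(z_u)-e(z_{\tilde u})\big).$$

The term $\Delta$ is the only means by which an irregular rule could cancel the nonconstant part of $H-\tilde H$. Appendix C shows that it cannot do so. Precisely, take any sequence of outcomes with both copies in $\mathcal S$, along which $T,H,\tilde H,u,\tilde u$ converge and $Z,\tilde Z\to0$ in $W^{1,2}(\mathcal B)$. Then

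$$\liminf J\ge\inf_{\xi}\int_{\mathcal B}|H_\infty-\tilde H_\infty-\xi|_*^2\;\nu L_{T_\infty}\,dz,\tag{5.4}$$

where $\xi$ ranges over constant matrices.

These variables, together with $J\in[0,\infty]$, are jointly tight. Along any subsequence on which their law converges, each point in the support of the limit is a limit of such outcomes. Thus (5.4) holds almost surely for the limit law, and Fatou's lemma bounds $\liminf E^0[J]$ below by the mean of its right-hand side.

Write $\nu L_{T_\infty}=\ell\,\nu'$, where $\nu'$ is a Gaussian density with covariance $K^{-1}/(1+\delta)$ and $E[\ell]=1$. For any function $k\in L^2(\mathcal B)$,

$$\inf_\xi\int_{\mathcal B}|k-\xi|_*^2\,\nu'\ge\frac12\iint_{\mathcal B\times\mathcal B}|k(z)-k(z')|_*^2\,\nu'(z)\nu'(z').$$

For $k=H_\infty-\tilde H_\infty$, Lemma 2 gives $E[\,|k(z)-k(z')|_*^2\mid T_\infty]=2\delta\,v(z-z')$. Let $\mathcal B$ increase to the whole space. The resulting lower bound in (5.2) is

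$$\frac\delta2\,E\Big[v\Big(\frac{\zeta-\zeta'}{\sqrt{1+\delta}}\Big)\Big]=\gamma\,\delta(1+\delta)^{-\alpha}.\qquad∎$$

## VI. DEFICIENCY OF BATCH ESTIMATORS

We apply Lemma 4 after giving the estimator a noisy copy of $A$.

**Theorem 1:** Under Condition B, every batch estimator satisfies $\liminf\mathcal E_t\ge\gamma$.

*Proof:* It suffices to consider a subsequence along which $\mathcal E_t$ is bounded above. Fix $\delta$, and take $m=t$ and $\epsilon^2=\delta/t$. Draw $z\sim\nu$ independently of everything else, and put

$$\omega=A(I+\epsilon z),\qquad G=(I+\epsilon z)^{-1}.$$

Then $x(i)=\omega Gs(i)$ and $G_t=(W_t\omega)G$. Hence $G'=G_t$ has the form required in Section V, and b) holds.

The pair $(\omega,z)$ has density $f_0(\omega(I+\epsilon z)^{-1})\nu(z)$. The minimum of the first factor over $z\in\mathcal B$ has integral $1-o(1)$, so a) holds with $f=\nu$.

Take $\sigma=0$ and $\sigma'(G')=-tK(G'-I)$. Then c) holds with $c=\delta$, and $\rho=KD_t$. Lemma 4 gives

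$$\liminf t^{\alpha-1}d_t^2\ge\gamma\Big(\frac\delta{1+\delta}\Big)^\alpha.$$

Let $\delta\to\infty$ and use (4.1). ∎

## VII. DEFICIENCY IN ON-LINE LEARNING

An on-line rule suffers the loss (5.1) in every block, and these losses add.

**Theorem 2:** Under Condition B, every stable on-line rule satisfies $\limsup\mathcal E_t\ge\gamma/(1-\alpha)$. If the rule is efficient, then $\liminf\mathcal E_t\ge\gamma/(1-\alpha)$.

*Proof:* A rule that is not efficient has $\limsup\mathcal E_t=\infty$, so assume efficiency. By Lemma 3, $d_t^2=o(t)$. With $\epsilon=t^{-1/2}$, the law of $z=(G_t^{-1}-I)/\epsilon$ under $P_t$ therefore converges weakly to $N(0,K^{-1})$.

We first strengthen this convergence. In the coordinate $z$, the operator $\epsilon\nabla_\xi$ is differentiation along $-\xi(I+\epsilon z)$. On a ball, each coordinate vector field is a combination of these fields, with coefficients bounded in $C^1$. Applying (4.2) to the products of $\psi$ and these coefficients gives

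$$|E_t\,\partial\psi(z)|\le C\big(E_t\psi(z)^2\big)^{1/2},\qquad\psi\in C_c^\infty(\mathcal B),$$

for each coordinate derivative $\partial$.

By the Riesz representation theorem, each distributional derivative of the law of $z$ equals that law times a square-integrable function. The law thus has a weakly differentiable density $f$ on $\mathcal B$, with $\int_{\mathcal B}|\partial f|^2/f\le C$. Hence $\sqrt f$ is bounded in $W^{1,2}(\mathcal B)$. By Rellich's theorem and the weak convergence, it tends to $\sqrt\nu$ in $L^2(\mathcal B)$.

Now define

$$\sigma_t(G_t)=E_t[M_t\mid G_t],\qquad \Lambda_t=E_t|M_t-\sigma_t(G_t)|_*^2.$$

Conditional expectation is the best predictor, so $\Lambda_t\le d_t^2=o(t)$.

Fix $\delta>0$, let $t'\to\infty$, and put $t=\lfloor t'/(1+\delta)\rfloor$. We apply Lemma 4 under $P_t$ to the block $(t,t']$, with $G=G_t$, $\sigma=\sigma_t$, $\sigma'=\sigma_{t'}$, and no auxiliary variable. By induction on (2.2), each state in the block is a function of $Y$ times $G_t$.

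Assumption a) was just proved. Assumption b) follows from efficiency and (2.3), which also makes $P_t$ and $P_{t'}$ close in total variation. For c), put $z'=(G_{t'}^{-1}-I)/\epsilon$. Under $P_{t'}$,

$$\epsilon\,\sigma_{t'}(G_{t'})=\epsilon M_{t'}+o_P(1)=(1+\delta)Kz'+o_P(1).$$

The density of $z'$ converges locally in $L^1$ to a positive Gaussian density. The convergence in probability therefore implies convergence in Lebesgue measure on balls, which is c).

We have

$$M_{t'}-\sigma_{t'}(G_{t'})=\big(M_t-\sigma_t(G_t)\big)+\rho.$$

The variable $w\rho$ depends only on $G_t$ and later examples. It is therefore orthogonal under $P_t$ to $M_t-\sigma_t(G_t)$. Replacing $w_{t'}$ by $w_t$ in the second moment of the latter costs $o(1)$, by (2.3) and Hölder's inequality. Consequently,

$$\Lambda_{t'}\ge\Lambda_t+\big(\gamma\delta(1+\delta)^{-\alpha}-o(1)\big)t^{1-\alpha}.$$

Let $\lambda=\liminf t^{\alpha-1}\Lambda_t$. If $\lambda$ is finite, this implies

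$$\lambda\big((1+\delta)^{1-\alpha}-1\big)\ge\gamma\delta(1+\delta)^{-\alpha}.$$

Letting $\delta\to0$ gives $\lambda\ge\gamma/(1-\alpha)$. The theorem follows from $d_t^2\ge\Lambda_t$ and (4.1). ∎

## VIII. OPTIMAL ON-LINE AND BATCH PROCEDURES

Let $\zeta_\eta$ be $\zeta$ conditioned on $|\zeta|\le\eta^{-1/4}$, and let $E_\zeta$ denote averaging over it. We introduce the smoothed estimating function

$$\Phi_\eta(y)=K^{-1}E_\zeta F\big((I+\sqrt\eta\,\zeta_\eta)y\big)$$

and the learning rule

$$W_t=W_{t-1}-\eta_t\Phi_{\eta_t}\big(W_{t-1}x(t)\big)W_{t-1},\qquad\eta_t=\frac1{t+t_0}.\tag{8.1}$$

Without smoothing, $\Phi_\eta$ becomes the standardized estimating function $K^{-1}F$. Then (8.1) is the natural gradient rule of [3, Theorem 5], with the time origin shifted.

**Theorem 3:** Assume Condition B. Let $\chi$ be supported in a sufficiently small ball about $I$. Let $f_0$ be supported in the ball about $I$ whose radius is half that of $\mathcal N$, and let $t_0$ be sufficiently large. Then (8.1) is stable and

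$$\mathcal E_t\to\frac\gamma{1-\alpha}.$$

The discarded fraction $1-\lim E[w_t]$ tends to zero as $t_0\to\infty$. If $p\ge1$, the rule without smoothing is also stable, and for it $\mathcal E_t\to2^{1-\alpha}\gamma/(1-\alpha)$.

*Proof:* For $|X|\le1/4$ and small $\eta$, put $\tau=|X|+\sqrt\eta$ and $X^\zeta=X+\sqrt\eta\,\zeta_\eta(I+X)$. By (3.1) and (3.3),

$$\Phi_\eta((I+X)s)(I+X)=K^{-1}F(s)+X+\Xi(X,s)+O(\tau^{1+\beta}).\tag{8.2}$$

The remainder does not depend on $s$, and

$$\Xi(X,s)=\big(K^{-1}F(s)\big)X+\big(K^{-1}E_\zeta h(X^\zeta,s)\big)(I+X).$$

This variable is centered, is bounded in $L^q$, and satisfies $E|\Xi|^2\le C\tau^{2\alpha}$.

For independent copies $k,k'$ of a random matrix, $|Ek|_*^2=E|k|_*^2-\frac12E|k-k'|_*^2$. Apply this to the average over $\zeta_\eta$. By (3.2), (3.4), and $h(0,s)=0$, we obtain, locally uniformly in $z$,

$$\eta^{-\alpha}E|\Xi(\sqrt\eta z,s)|_Q^2\to E[v(z+\zeta)]-\gamma.\tag{8.3}$$

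Appendix D proves stability, the claim on the discarded fraction, and the bounds

$$E[w_{t-1}|X_t|^{2j}]=O(\eta_t^{\,j}),\qquad j=2,3,\dots\tag{8.4}$$

Put $\Xi_i=\Xi(X_{i-1},s(i))$ with $\eta=\eta_i$, and set $\Xi_i=0$ when $w_{i-1}=0$. When $w_{i-1}>0$, (8.2) gives

$$(i+t_0)X_i=(i-1+t_0)X_{i-1}-K^{-1}F(s(i))-\Xi_i+O(\tau_i^{1+\beta}).\tag{8.5}$$

Sum over $i\le t$, and let $N_t=\sum_{i\le t}\Xi_i$. By (8.4), the norm of $D_t+N_t$ in $L^2(P_t)$ is $O(t^{(1-\beta)/2})=o(t^{(1-\alpha)/2})$.

The sequence $N_t$ is a martingale with $\|N_t\|_q=O(t)$. The replacement argument in Lemma 3 gives

$$E[w_t|N_t|_Q^2]=\sum_{i\le t}E[w_{i-1}|\Xi_i|_Q^2]+O(1).$$

In particular, $d_t^2=O(t^{1-\alpha})$, so $\sqrt tX_t$ converges in law to $N(0,K^{-1})$ under $P_t$. The mean of the limit in (8.3) under this law is $2\gamma-\gamma=\gamma$, and (8.4) supplies uniform integrability. Hence

$$d_t^2\sim\gamma\sum_{i\le t}i^{-\alpha}\sim\frac{\gamma\,t^{1-\alpha}}{1-\alpha}.$$

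Equation (4.1) gives the first limit.

Without smoothing, the same proof applies with $X^\zeta=X$. The limit in (8.3) becomes $v(z)$, and $E[v(\zeta)]=2^{1-\alpha}\gamma$ by homogeneity. ∎

One further pass through the data removes the factor $1/(1-\alpha)$.

**Theorem 4:** Assume Condition B, and let $f_0$ be supported close enough to $I$. Then there is a batch estimator with $\mathcal E_t\to\gamma$.

*Proof:* We first construct a pilot estimator. Approximating $F$ in $L^2$, choose a smooth compactly supported matrix function $k$ such that $E[k(s)\otimes F(s)]$ is nonsingular. This operator is the derivative at $I$ of $A\mapsto E[k(As)]$, so that map is bi-Lipschitz on a small closed ball. Match it as closely as possible, over this ball, to the mean of $k(x(i))$ for $i\le t_0=\lceil\sqrt t\,\rceil$. The inverse of the resulting estimate has relative error satisfying $E|X|^{2j}=O(t_0^{-j})$ for every $j$.

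Starting there, run the smoothed rule with $\eta_i=1/i$ for $t_0<i\le t$. By (D.1), the bounds (8.4) hold uniformly in $t_0$. Hence the run leaves $\mathcal N$ with probability $O(t^{-j})$ for every $j$. Call the result $W$, and replace it by $I$ if $|W-I|>1/8$.

Then $X=WA-I$ satisfies $|X|\le1/4$, and all moments of $z=\sqrt tX$ are bounded. Summing (8.5) gives $z=-K^{-1}M_t/\sqrt t+o_P(1)$.

The final estimator is

$$W_t=W-\frac1t\sum_{i\le t}\Phi_{1/t}\big(Wx(i)\big)\,W.$$

Form $T$ and $H$ from $s(1),\dots,s(t)$, with $\epsilon=t^{-1/2}$ and $\delta=1$. Summing (8.2) gives

$$D_t=-\epsilon^{\alpha-1}(K^{-1}\bar H)(I+X)-(K^{-1}M_t)X+O(t\tau^{1+\beta}),\qquad\bar H=E_\zeta H(X^\zeta/\epsilon).$$

The last two terms are $o(\epsilon^{\alpha-1})$ in $L^2$, since $\|M_t\|_q=O(\sqrt t)$.

The density of $X^\zeta/\epsilon$ at $z'$ is at most $Ce^{-|z'-z|^2/C}$. Therefore

$$|\bar H|\le C(1+|z|)^{n^2+2}\int_{|z'|\le1/(2\epsilon)}\frac{|H(z')|}{(1+|z'|)^{n^2+2}}\,dz'.$$

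Rosenthal's inequality and (3.2) give $\|H(z')\|_q\le C(1+|z'|)$. It follows that $|\bar H|^2$ is uniformly integrable and that large $z'$ contribute negligibly.

By Lemma 2, $\bar H$ converges in law to $\int H_\infty(z')\nu(z'-z_\infty)\,dz'$, where $z_\infty\sim\nu$ is independent of $H_\infty$. The calculation leading to (8.3) gives $E|\bar H|_*^2\to\gamma$. Now apply (4.1). ∎

## IX. CONCLUSIONS

For sources with cusps of order $1/2<p<3/2$, the first-order equivalence of on-line and batch learning ends at the order $t^{-p-1/2}$. In the local setting, the optimal coefficients at this order differ by the factor $2/(3-2p)$. No choice of nonlinearity or learning rate in a stable rule of the form (2.2) reduces that factor. A smoothed standardized estimating function attains it, and for $p\ge1$ it strictly improves on the natural gradient rule.

The lower bounds hold globally as well as locally. The procedures that attain them use the source densities and a good initial guess. Whether the same coefficients can be reached without this knowledge remains open.

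## APPENDIX A
## PROOF OF LEMMA 1

Put $m_d(u)=\min(|u|^{p-1},d|u|^{p-2})$. If $|u-u'|\le d$, then

$$|\kappa(u)-\kappa(u')|\le C\big(m_d(u)+m_d(u')\big).$$

This follows from the triangle inequality when $|u|,|u'|\le2d$, and from the mean value theorem otherwise. Also $m_{\lambda d}\le\lambda m_d$ for $\lambda\ge1$. By the choice of $q$, for $k\in\{q/(q-1),2,q\}$ we have

$$\int m_d^k=C_kd^{\,k(p-1)+1}<\infty.$$

Let $y=(I+X)s$, $y'=(I+X')s$, and $d=|X-X'|$. Then

$$|\kappa(y_a-c)-\kappa(y_a'-c)|\le C(1+|s|)\big(m_d(y_a-c)+m_d(y_a'-c)\big).\tag{A.1}$$

Since $1+X_{aa}\ge1/2$, integrating first over $s_a$ gives $E[(1+|s|)^j\psi(y_a)]\le C_j\int\psi$ for all $\psi\ge0$. In particular, $\varphi_a(y_a)$ times any polynomial in $s$ is bounded in $L^q$.

Write

$$F_{ab}(y)-F_{ab}(y')=\big(\varphi_a(y_a)-\varphi_a(y_a')\big)y_b+\varphi_a(y_a')(y_b-y_b').$$

The last term and the contribution of $\varphi_a^0$ are $O(d)$ in $L^k$. By (A.1), we conclude that $\|F(y)-F(y')\|_k\le Cd^{\,p-1+1/k}$ for all three values of $k$. This proves (3.2). Hölder's inequality with $k=q/(q-1)$ proves the second part of (3.3).

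Differentiating the density of $e^{\lambda\xi}s$ shows that the derivative of $\bar F$ at $X$, in the direction $(I+X)\xi$, is $E[F(y)\langle F(s),\xi\rangle]$. This is continuous in $X$ and equals $K\xi+O(|X|^\beta|\xi|)$. Integration proves the first part of (3.3).

For (3.4), take $X=\epsilon z$ and $X'=\epsilon z'$, and put

$$k_{aj}=\epsilon^{-\alpha}\big(\kappa(y_a-c_{aj})-\kappa(y_a'-c_{aj})\big).$$

Up to $o(1)$ in $L^2$, the $(a,b)$ entry of $\epsilon^{-\alpha}(h(X,s)-h(X',s))$ is $\sum_j\lambda_{aj}k_{aj}s_b$. By (A.1), the part of $E[k_{aj}^2(1+|s|^2)]$ coming from $|s_a-c_{aj}|>R\epsilon$ is uniformly small for large $R$. On the rest, substitute $s_a=c_{aj}+\epsilon u$. The powers of $\epsilon$ cancel, the integrand converges almost everywhere, and the $L^q$ bound gives uniform integrability.

Thus, for continuous $\psi$ of at most quadratic growth,

$$E[k_{aj}^2\psi(s)]\to C_p\,r_a(c_{aj})\,E\big[|((z-z')s)_a|^{2\alpha}\psi(s)\,\big|\,s_a=c_{aj}\big].$$

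The limit measures for different pairs $(a,j)$ are mutually singular, so the cross terms vanish by the Cauchy–Schwarz inequality. This proves (3.4) pointwise, and (3.2) makes it locally uniform.

Finally, we claim that $\langle\xi,F(s)\rangle$ is bounded only if $\xi=0$. Suppose it is bounded. Its conditional mean given $s_a$ is $\xi_{aa}(s_a\varphi_a(s_a)-1)$. If $u\varphi_a(u)$ were bounded, $r_a$ would decay no faster than a power. Hence $\xi_{aa}=0$.

Conditioning on $(s_a,s_b)$ now shows that

$$\xi_{ab}\varphi_a(u)u'+\xi_{ba}\varphi_b(u')u$$

is bounded. If one coefficient is nonzero, so is the other. Eliminating the second term between two values of $u$, and letting $u'\to\infty$, shows that $\varphi_a(u)/u$ is constant. The same holds for $\varphi_b$. Two sources would then be Gaussian, which proves the claim.

In particular, $K$ is nonsingular. The hyperplanes $s_a=c_{aj}$ divide the space into finitely many cells, on each of which $F$ is continuously differentiable. By the claim, the partial derivatives of $F$, taken at all points of the cells, span the space of matrices. Hence the sum of $n^2$ copies of $F$ is a submersion at some point. Since $r>0$, its law has an absolutely continuous component. ∎

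## APPENDIX B
## PROOF OF LEMMA 2

The derivative of $\log L$ at $z$ in the direction $\xi$ is

$$-\big\langle T+\epsilon m\bar F(\epsilon z)+\epsilon^\alpha H(z),\ \xi(I+\epsilon z)^{-1}\big\rangle.$$

By Lemma 1, the gradient of $Z$ tends to zero in mean square, uniformly on $\mathcal B$. Since $Z(0)=0$, integration along segments gives the same for $Z$. This proves the first assertion.

Lyapunov's theorem applies to $T$ and finitely many values of $H$, because

$$m\epsilon^{(1-\alpha)q}E|h(\epsilon z,s)|^q=O(\epsilon^{q/2-1}).$$

The covariances of $H$ are given by (3.4), and $\operatorname{Cov}(T,H(z))=O(\epsilon^{\beta-\alpha})$. Also $E|H(z)-H(z')|^2\le C|z-z'|^{2\alpha}$. Thus $H$ is approximated in mean square, uniformly in $\epsilon$, by step functions on a fine grid. This proves the convergence of $(T,H)$.

To condition on $T$, we use Prokhorov's theorem; see [4] for the multivariate form. It states that normalized sums of independent copies of a centered vector with finite nonsingular covariance converge to the Gaussian law in total variation, provided that some finite sum has an absolutely continuous component. Lemma 1 verifies these assumptions for $F(s)$.

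Let $\psi$ be bounded and Lipschitz on $L^2(\mathcal B)$. Let $k$ be measurable with $|k|\le1$, possibly depending on $\epsilon$. Split $T=T_1+T_2$ and $H=H_1+H_2$, where the second terms use the last $\lfloor\lambda m\rfloor$ examples. Replacing $H$ by $H_1$ changes $\operatorname{Cov}(\psi(H),k(T))$ by $O(\sqrt\lambda)$.

By Prokhorov's theorem, averaging over $T_2$ replaces $k(T)$, up to a uniform $o(1)$, by a bounded function of $T_1$ whose Lipschitz constant does not depend on $\epsilon$ or $k$. Since $T_1$ and $H_1$ have independent limits, the remaining covariance tends to zero. Letting $\lambda\to0$ gives

$$E\big|E[\psi(H)\mid T]-E[\psi(H)]\big|\to0.$$

As $H$ and $\tilde H$ are conditionally independent given $T$, the three limits are independent. ∎

## APPENDIX C
## DERIVATION OF (5.4)

We may pass to a subsequence along which $J$ has a finite limit. The function $g$ is bounded in both $L^\infty(\mathcal B)$ and $W^{1,2}(\mathcal B)$, because each of its factors is. It tends in $L^2(\mathcal B)$ to $g_\infty=\sqrt{\nu L_{T_\infty}}>0$. By (5.3), the $L^2(\mathcal B)$ norm of $g\Delta$ is $O(1+|S|)$. We claim that

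$$\frac{g\Delta}{1+|S|}\to0\quad\text{weakly in }L^2(\mathcal B).\tag{C.1}$$

Let $\bar e$ be $e$ followed by projection onto the unit ball, and define $\bar\Delta$ from $\bar e$. Projection is a contraction, so $|\bar\Delta|\le|\Delta|$. By c), the two functions agree outside a set whose measure tends to zero. For $\psi\in C_c^\infty(\mathcal B)$, the Cauchy–Schwarz inequality gives

$$\int\psi g(\Delta-\bar\Delta)=o(1+|S|).$$

Next, a change of variables gives

$$\int\psi g\bar\Delta=\epsilon^{-\alpha}\int\bar e\,(k_u-k_{\tilde u}),\qquad k_u(x)=\frac{(\psi g)\big((x-u)(I+\epsilon u)^{-1}\big)}{|\det(I+\epsilon u)|^n}.$$

Since $\psi g$ is bounded in $W^{1,2}$, the $L^2$ norm of $k_u-k_{\tilde u}$ is at most $C|u-\tilde u|$. These functions are supported in a fixed ball, on which $\bar e\to0$ in $L^2$. The integral is therefore $o(1)|S|$, and (C.1) follows.

Suppose that $|S|\to\infty$ and $S/|S|\to S_0$ along a subsequence. Multiply (5.3) by $g/|S|$ and take weak limits. This gives $cg_\infty KS_0=0$, which is impossible because $|S_0|=1$.

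Hence $S$ is bounded, and we may assume that $S\to S_\infty$. Then $g$ times (5.3) converges weakly to $g_\infty(H_\infty-\tilde H_\infty-cKS_\infty)$. Weak lower semicontinuity of the norm proves (5.4). ∎

## APPENDIX D
## STABILITY OF THE LEARNING RULE

We have $|\Phi_\eta(y)|\le C\eta^{-1/4}(1+|y|)^k$ for some $k$. For $p\ge1$ this is immediate, with or without smoothing. For $p<1$, the Gaussian variable $(\zeta y)_a$ has standard deviation comparable to $|y|$, so

$$E_\zeta\big|y_a-c+\sqrt\eta(\zeta_\eta y)_a\big|^{p-1}\le C(\sqrt\eta\,|y|)^{p-1}.$$

The other factor in $F$ is $O(|y|)$, and the bound follows.

Let $\Psi$ denote the left-hand side of (8.2). For $X$ in a small fixed ball and small $\eta$,

$$\langle X,E\Psi\rangle\ge\tfrac78|X|^2-C\eta,\qquad E|\Psi|^2\le C,\qquad E|\Psi|^{2j}\le C_j\eta^{-j/2}.$$

Insert these bounds into

$$|X-\eta\Psi|^{2j}\le|X|^{2j}-2j\eta|X|^{2j-2}\langle X,\Psi\rangle+C_j\big(\eta^2|X|^{2j-2}|\Psi|^2+\eta^{2j}|\Psi|^{2j}\big).$$

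For $j\ge2$, Young's inequality gives

$$E|X-\eta\Psi|^{2j}\le\big(1-\tfrac32j\eta\big)|X|^{2j}+C_j\eta^{j+1}.\tag{D.1}$$

Multiply by $w_{t-1}$ and take expectations. Since the weights decrease and $3j/2>j$, induction proves (8.4). Markov's inequality then proves (2.3).

Let $c_1$ be the radius of $\mathcal N$. By (D.1), the sequence $|X_t|^{2j}+C_j\sum_{i>t}\eta_i^{j+1}$, stopped on leaving $\mathcal N$, is a nonnegative supermartingale. Since $|X_0|\le c_1/2$, the probability of ever leaving $\mathcal N$ is at most

$$4^{-j}+C_j'\,c_1^{-2j}t_0^{-j}.$$

This becomes arbitrarily small when first $j$ and then $t_0$ is taken large. On runs that stay in $\mathcal N$, all weights equal 1. ∎
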